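\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Tangent-Line Proof of the Iteration Complexity\\ of Natural Functional Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural functional gradient ascent optimizes a trajectory from black-box evaluations by climbing a Gaussian-smoothed exponential of the objective.
Park, Kim, Lee, and Choi state an $\mathcal O(d\eps^{-4})$ iteration bound for this method in Hilbert space, using six lemmas that include a Hessian formula and a Lipschitz estimate.
We derive the bound from $e^x\ge1+x$ and one variance computation.
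We obtain the same constant, for an interval of stepsizes containing theirs, at every batch size up to an explicit saturation level.
Without a restriction on the batch size the printed bound is false. We give a counterexample, and our proof supplies a corrected bound for all batch sizes.
We also give a short proof of their directional-ascent theorem, with an explicit threshold and no compactness argument.
\end{abstract}

\section{Introduction}

Many objectives in robotic motion generation can be evaluated but not differentiated.
Gaussian smoothing replaces such an objective by an average whose gradient can be estimated from samples.
Park et al.~\cite{park} develop this approach in a Hilbert space of trajectories.
Their main guarantee \cite[Theorem~2]{park} is that projected stochastic ascent reaches an $\eps$-stationary point of the smoothed objective, in expectation, once
\begin{equation}
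T\ \ge\ \frac{4G^4d}{B\sigma^4\eps^4}.
\label{eq:printed}
\end{equation}
Here $T$ counts iterations, $G$ is the supremum of the exponentiated objective, $d$ is the rank of the projection, $B$ is the batch size, and $\sigma$ is the noise scale.

Their proof computes second derivatives, bounds them, integrates the bound to a Lipschitz estimate for the gradient, and invokes the ascent lemma for smooth functions.
This controls the curvature from both sides.
An ascent method needs only the lower side, and that side follows directly from positivity.
Moving the mean of a Gaussian multiplies its law by an exponential, and an exponential lies above its tangent line.
Integrating this inequality against a nonnegative weight gives the ascent inequality.

This observation leads to three results.
First, we prove the iteration bound with no second derivative and no estimate on the variation of the gradient.
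Condition~\eqref{eq:printed} turns out to say that a certain interval of good stepsizes is nonempty.
Second, the same change of measure gives a short quantitative proof of the directional-ascent theorem \cite[Theorem~1]{park}.
Third, we identify where the printed statements need repair.
Both omit conditions that their proofs use, namely a choice of stepsize and regularity of the maximizer.
In addition, \eqref{eq:printed} does not suffice for arbitrarily large $B$.
We prove that it suffices when $B\le G^2d/(\sigma^2\eps^2)$, and that $T\ge4G^2/(\sigma^2\eps^2)$ suffices otherwise.

\begin{table*}[t]
\centering
\footnotesize
\caption{How related analyses obtain progress in one step.}
\label{tab:related}
\begin{tabular}{llll}
\toprule
Analysis & Space & Update & Source of the one-step inequality\\
\midrule
Power-transformed smoothing \cite{xu,jang} & Euclidean & Sampled gradient of $F$ & Lipschitz gradient\\
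Integration and EM methods \cite{andrieu,wang} & Euclidean & Exact gradient of $\log F$ & Descent lemma or EM bound for the logarithm\\
Park et al.\ \cite{park} & Hilbert & Sampled, projected gradient of $F$ & Hessian formula, Lipschitz gradient, ascent lemma\\
\midrule
This paper & Hilbert & Sampled, projected gradient of $F$ & $e^x\ge1+x$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Related Work}

Analyses of a smoothed objective $F$ differ mainly in how they certify progress in one step, as Table~\ref{tab:related} shows.
The usual route in zeroth-order optimization starts from a Lipschitz gradient and telescopes the expected gains \cite{ghadimi,nesterov}.
Xu~\cite{xu} follows it for exponentially transformed objectives and also localizes stationary points near the global maximizer.
Jang et al.~\cite{jang} extend both results to other kernels and transforms, and Park et al.~\cite{park} formulate them in Hilbert space.
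Fazlyab et al.~\cite{fazlyab} use a Hessian bound to analyze path integral control.

One-sided bounds have a separate history.
The tangent-line argument underlies the monotonicity of mean shift \cite{comaniciu,fashing}.
Its logarithmic version is the expectation--maximization (EM) bound \cite{dempster}, which in Gaussian analysis appears as semi-log-convexity \cite{eldan}.
The closest optimization results are the descent lemma of Andrieu et al.~\cite{andrieu} and the sufficient-increase theorem of Wang et al.~\cite{wang}.
Both concern a normalized update with exact expectations in finite dimensions.

We claim no novelty for the tangent-line argument, the Cameron--Martin formula \cite{bogachev}, or the telescoping step \cite{ghadimi}.
Our contribution is to use the tangent-line bound on $F$ itself, where it can be averaged over the unbiased Monte-Carlo step of \cite{park} and replaces all of the second-order analysis.
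For directional ascent, we keep the split into near and far trajectories used in \cite{park} and replace compactness by a standard Cauchy--Schwarz change of measure.

\section{Preliminaries}

This section fixes the setting, which is that of \cite{park}.
We write $\zeta$ for the perturbation and reserve $\eps$ for tolerances.

\subsection{Trajectory space and objective}
Let $\cH$ be a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.
The objective $f$ is a real Borel function on a nonempty Borel set $S\subset\cH$, extended by $-\infty$ outside $S$.

\subsection{Gaussian perturbations}
Let $\Sigma$ be self-adjoint, positive, injective, and of trace class, with orthonormal eigenbasis $(e_k)$ and eigenvalues $\lambda_k>0$.
For $\sigma>0$ and independent standard normal variables $z_k$, put
\[
\zeta=\sigma\sum_k\sqrt{\lambda_k}\,z_ke_k\ \sim\ \mathcal N(0,\sigma^2\Sigma).
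\]
The Cameron--Martin space $\cH_\Sigma$ consists of those $h\in\cH$ with
\[
\|h\|_\Sigma^2:=\sum_k\langle h,e_k\rangle^2/\lambda_k<\infty,
\]
and $\langle\cdot,\cdot\rangle_\Sigma$ denotes its inner product.
For $h\in\cH_\Sigma$, the series
\[
W_h:=\frac1\sigma\sum_k\frac{\langle h,e_k\rangle}{\sqrt{\lambda_k}}\,z_k
\]
converges in $L^2$, is linear in $h$, and has law $\mathcal N(0,\|h\|_\Sigma^2/\sigma^2)$.

Let $P$ be the coordinate projection onto $\operatorname{span}\{e_1,\dots,e_d\}$, where $d$ is the effective dimension $d_{\mathrm{eff}}$ of \cite{park}.
It is orthogonal for both inner products.
The definitions give, for $h\in P\cH$ and $u\in\cH$,
\begin{equation}
W_h=\sigma^{-2}\langle P\zeta,h\rangle_\Sigma,
\qquad
W_{\Sigma u}=\sigma^{-2}\langle\zeta,u\rangle.
\label{eq:W}
\end{equation}

\section{Ascent via a Tangent Line}

We define the surrogate, state the inequality that drives the analysis, and then describe the algorithm.

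\subsection{Smoothed Objective}
For a power $N>0$, let
\[
g=e^{Nf},\qquad F(\mu)=\E\,g(\mu+\zeta),\qquad G=\sup g.
\]
As in \cite{park}, we assume $G<\infty$, so that $0\le F\le G$.
We write $F_N$ when the power matters, and $D_hF$ for the derivative in direction $h$.

\begin{lemma}[Gaussian shift]
\label{lem:shift}
For bounded Borel $\varphi:\cH\to\mathbb R$ and $h\in\cH_\Sigma$, with $s=\|h\|_\Sigma/\sigma$,
\[
\E\,\varphi(\zeta+h)=\E\big[\varphi(\zeta)\,e^{W_h-s^2/2}\big].
\]
\end{lemma}
This is the classical Cameron--Martin formula \cite[Corollary~2.4.3]{bogachev}.
For completeness, the appendix reduces it to a shift of one real Gaussian variable.

\subsection{Natural Functional Gradient}
\begin{lemma}[Tangent-line bound]
\label{lem:tangent}
For $\mu\in\cH$ and $h\in\cH_\Sigma$,
\begin{align}
D_hF(\mu)&=\E\big[g(\mu+\zeta)W_h\big],\label{eq:derivative}\\
F(\mu+h)&\ge F(\mu)+D_hF(\mu)-\frac{G}{2\sigma^2}\|h\|_\Sigma^2.\label{eq:tangent}
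\end{align}
\end{lemma}
The proof is in the appendix.
By \eqref{eq:derivative}, the map $h\mapsto D_hF(\mu)$ is linear on $\cH_\Sigma$ with norm at most $G/\sigma$.
The natural functional gradient $\nabla F(\mu)\in\cH_\Sigma$ is the vector that represents it, so $\|\nabla F(\mu)\|_\Sigma\le G/\sigma$.

\subsection{Projected Update Rule}
Starting from a fixed $\mu_0\in\cH$, the method iterates
\begin{equation}
\begin{aligned}
\mu_{t+1}&=\mu_t+\eta\,\widehat g(\mu_t),\\
\widehat g(\mu)&=\frac1{B\sigma^2}\sum_{b=1}^B g(\mu+\zeta^{(b)})\,P\zeta^{(b)},
\end{aligned}
\label{eq:update}
\end{equation}
with fresh independent copies $\zeta^{(b)}$ of $\zeta$ at each step.
The grid implementation in \cite{park} is the case $\cH=\mathbb R^d$ and $P=I$, with $\Sigma$ the regularized kernel matrix.

\section{Directional Ascent and Iteration Complexity}

This section states the two guarantees. Their proofs are independent of each other.

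\begin{theorem}[Ascent toward the maximizer]
\label{thm:ascent}
Suppose that $\xi^\star$ is an interior point of $S$, that $f$ is continuous at $\xi^\star$, and that
\begin{equation}
\sup_{\|x-\xi^\star\|\ge r}f(x)<f(\xi^\star)\quad\text{for every }r>0.
\label{eq:separation}
\end{equation}
Let $\eps,M>0$, and let $K_M$ be the closure in $\cH$ of $\{\mu:\|\mu\|_\Sigma\le M\}$.
There is $N_0<\infty$ such that
\[
D_{\Sigma u}F_N(\mu)>0,\qquad u=\frac{\xi^\star-\mu}{\|\xi^\star-\mu\|},
\]
for every power $N\ge N_0$ and every $\mu\in K_M$ with $\|\mu-\xi^\star\|\ge\eps$.
\end{theorem}
The proof in the appendix gives the explicit value \eqref{eq:N0} for $N_0$.
For a fixed objective, covariance, noise scale, and $\eps$, it grows quadratically in $M$.

\begin{remark}[Hypotheses on the maximizer]
All three hypotheses are used in the proof of \cite[Theorem~1]{park}, although its statement does not list them.
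There, \eqref{eq:separation} is attributed to uniqueness of the maximizer.
Section~\ref{sec:separation} shows that uniqueness is not enough.
Xu~\cite{xu} assumes this separation explicitly.
\end{remark}

We turn to the main theorem, which needs no assumption on maximizers.

\begin{theorem}[Iteration complexity]
\label{thm:complexity}
Let $\eps>0$ and $B_\eps=\min\{B,\ G^2d/(\sigma^2\eps^2)\}$.
If the integer $T$ satisfies
\begin{equation}
T\ \ge\ \frac{4G^4d}{B_\eps\sigma^4\eps^4},
\label{eq:T}
\end{equation}
then the interval of stepsizes
\begin{equation}
\frac{2G}{T\eps^2}\ \le\ \eta\ \le\ \frac{B_\eps\sigma^4\eps^2}{2G^3d}
\label{eq:window}
\end{equation}
is nonempty, and for every such $\eta$ the iterates \eqref{eq:update} obey
\[
\min_{0\le t<T}\E\|P\nabla F(\mu_t)\|_\Sigma^2\le\eps^2.
\]
In particular, $\min_{0\le t<T}\E\|P\nabla F(\mu_t)\|_\Sigma\le\eps$.
\end{theorem}
The proof is in the appendix.
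While the gradient is large, the upper bound on $\eta$ ensures that each step keeps half of its first-order gain.
The lower bound ensures that $T$ such steps would gain more than the whole range of $F$.

\begin{remark}[Comparison with the original statement]
When $B\le G^2d/(\sigma^2\eps^2)$, condition \eqref{eq:T} is exactly \eqref{eq:printed}.
The stepsize selected in the proof in \cite{park}, $\eta=\sqrt{B\sigma^4/(G^2dT)}$, is then the geometric mean of the endpoints of \eqref{eq:window}, so it is covered.
The upper endpoint is an admissible stepsize that does not depend on $T$.
If $B\le d$, then \eqref{eq:printed} suffices at every tolerance: either $\eps<G/\sigma$ and $B_\eps=B$, or $\|\nabla F\|_\Sigma\le\eps$ everywhere.
\end{remark}

\begin{remark}[Large batches]
When $B>G^2d/(\sigma^2\eps^2)$, condition \eqref{eq:T} reads $T\ge4G^2/(\sigma^2\eps^2)$.
The discrepancy with \eqref{eq:printed} comes from \cite[Lemma~5]{park}, which asserts $\E\|\widehat g\|_\Sigma^2\le G^2d/(B\sigma^2)$.
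That is a valid bound on the variance, but it omits the squared mean.
If it happens to hold at $\mu_0$ for such a $B$, then $\mu_0$ is already $\eps$-stationary by Jensen's inequality.
Thus no case in which the original argument is valid is lost.
\end{remark}

\section{Synthetic Counterexamples}

This section shows that the qualifications above cannot be omitted.
Throughout, $\cH=\mathbb R$ and $\Sigma=\sigma=d=1$.

\subsection{Batch Size and Stepsize}
Take $S=\mathbb R$, $f(x)=-x^2/2$, $N=1$, and $\mu_0=1$.
Then $G=1$, $F(\mu)=e^{-\mu^2/4}/\sqrt2$, and
\[
F'(1)^2=\frac1{8\sqrt e}>\frac1{16}.
\]
For $\eps=1/4$ and $B=1024$, condition \eqref{eq:printed} allows $T=1$.
The printed theorem then asserts $|F'(1)|\le1/4$, which is false whatever the stepsize.
Here $B=64\,G^2d/(\sigma^2\eps^2)$, so the saturation level in Theorem~\ref{thm:complexity} cannot be multiplied by $64$.

The failure is not confined to $T=1$.
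Fix any $T$ and any $\eta\in(0,1]$, and let $B\to\infty$.
The variance of $\widehat g$ is at most $1/B$, so the iterates converge in probability to the sequence $x_0=1$, $x_{t+1}=x_t(1-\eta F(x_t)/2)$, which stays positive.
Hence $\min_{t<T}\E|F'(\mu_t)|$ has a positive limit, while \eqref{eq:printed} eventually holds for each $\eps>0$.

The stepsize also cannot be arbitrary.
For any fixed $B$ and $T$, letting $\eta\to0$ gives $\E|F'(\mu_t)|\to|F'(1)|>1/4$ for every $t<T$.

\subsection{A Unique Maximizer That Is Not Separated}
\label{sec:separation}
Take $S=[-1,\infty)$ and $f(x)=-|x|e^{-x^2}$.
This continuous objective has the unique maximizer $0$, which is interior.
With $\phi$ the standard normal density,
\[
F_N'(1)=\int_{-1}^\infty e^{Nf(x)}(x-1)\phi(x-1)\,dx.
\]
On $[-1,1]$ the integrand is at least $-e^{-N|x|/e}$.
On $[1,\infty)$ it is nonnegative and $|f(x)|\le e^{-(x-1)^2}$.
Thus, for $N\ge1$, we have $Nf(x)\ge-1$ whenever $x\ge1+\sqrt{\log N}$, and so
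\[
F_N'(1)\ \ge\ \frac1{e\sqrt{2\pi N}}-\frac{2e}{N}.
\]
This is positive for all large $N$.
At $\mu=1$ the gradient therefore points away from the maximizer.

\section{Discussion and Limitations}

The proof of Theorem~\ref{thm:complexity} uses only that $g$ is measurable and $0\le g\le G$.
It applies unchanged to any bounded nonnegative weight, including the indicator of a feasible set.
It does not establish a Lipschitz gradient, which other analyses may need.

The theorem concerns stationarity of the surrogate in the retained coordinates.
It does not combine directly with Theorem~\ref{thm:ascent} to give a rate of convergence to $\xi^\star$, since the iterates may leave $K_M$ and $\Sigma u$ need not lie in $P\cH$.
We do not claim that the constants are optimal.

\section{Conclusion}

The iteration complexity of natural functional gradient ascent follows from the tangent line of the exponential and the variance of a sample mean.
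The argument recovers the bound of Park et al.\ up to a saturation batch size and corrects it beyond that size.
The underlying Gaussian shift also makes their directional-ascent theorem quantitative.

\clearpage
\onecolumn
\appendices
\section{Proofs}

\noindent\textbf{Lemma~\ref{lem:shift}} (Gaussian shift)\textbf{.}
\emph{For bounded Borel $\varphi$, $h\in\cH_\Sigma$, and $s=\|h\|_\Sigma/\sigma$, we have $\E\,\varphi(\zeta+h)=\E[\varphi(\zeta)e^{W_h-s^2/2}]$.}

\begin{proof}
We may assume $h\ne0$. Write $\zeta=\zeta'+s^{-2}W_h\,h$.
Since $\E[\langle\zeta,e_k\rangle W_h]=\langle h,e_k\rangle$ and $\E W_h^2=s^2$, every coordinate of $\zeta'$ is uncorrelated with $W_h$.
These variables are jointly Gaussian, so $\zeta'$ is independent of $W_h$.
Given $\zeta'$, adding $h$ to $\zeta$ amounts to adding $s^2$ to $W_h$.
The density of $\mathcal N(s^2,s^2)$ relative to $\mathcal N(0,s^2)$ is $w\mapsto e^{w-s^2/2}$, which gives the formula.
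\end{proof}

\noindent\textbf{Lemma~\ref{lem:tangent}} (Tangent-line bound)\textbf{.}
\emph{Identity \eqref{eq:derivative} and inequality \eqref{eq:tangent} hold for all $\mu\in\cH$ and $h\in\cH_\Sigma$.}

\begin{proof}
With $s=\|h\|_\Sigma/\sigma$, Lemma~\ref{lem:shift} gives, for real $\tau$,
\[
F(\mu+\tau h)=\E\big[g(\mu+\zeta)\,e^{\tau W_h-\tau^2s^2/2}\big].
\]
For $|\tau|\le1$, the $\tau$-derivative of the integrand is dominated by the integrable variable $G(|W_h|+s^2)e^{|W_h|}$.
Differentiating at $\tau=0$ yields \eqref{eq:derivative}.
Now set $\tau=1$. Since $g\ge0$ and $e^x\ge1+x$,
\[
F(\mu+h)\ \ge\ \E\big[g(\mu+\zeta)(1+W_h-s^2/2)\big]
=F(\mu)+D_hF(\mu)-\tfrac12s^2F(\mu).
\]
The bound $F(\mu)\le G$ yields \eqref{eq:tangent}.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:ascent}} (Ascent toward the maximizer)\textbf{.}
\emph{Under the stated hypotheses on $\xi^\star$, there is $N_0$ such that $D_{\Sigma u}F_N(\mu)>0$ whenever $N\ge N_0$, $\mu\in K_M$, and $\|\mu-\xi^\star\|\ge\eps$.}

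\begin{proof}
Adding a constant to $f$ multiplies $F_N$ by a positive number, so assume $f(\xi^\star)=0$.
Let $U$ be the open ball of radius $\eps/2$ about $\xi^\star$.
By \eqref{eq:separation}, there is $\Delta>0$ with $f\le-2\Delta$ outside $U$.
The set $A=\{f\ge-\Delta\}$ lies in $U$, and by the other two hypotheses it contains a ball of some radius $r>0$ about $\xi^\star$.

The probability $p=\Prob(\zeta\in A)$ is positive.
Indeed, let $P_n$ project onto the first $n$ eigenvectors.
Since $(I-P_n)(\zeta-\xi^\star)\to0$ almost surely, for some $n$ this vector has norm below $r/2$ with positive probability.
The same holds for the independent vector $P_n(\zeta-\xi^\star)$, which has a positive density on $P_n\cH$.

Every $\mu\in K_M$ satisfies $\|\mu\|_\Sigma\le M$, by Fatou's lemma.
Apply Lemma~\ref{lem:shift} with $\varphi=\mathbf 1_A(\mu+\cdot)$ and $h=-\mu$, so that $s\le M/\sigma$.
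By Cauchy--Schwarz and $\E e^{2W_h-s^2}=e^{s^2}$,
\begin{equation}
p^2=\Big(\E\big[\mathbf 1_A(\mu+\zeta)\,e^{W_h-s^2/2}\big]\Big)^2
\le e^{M^2/\sigma^2}\,\Prob(\mu+\zeta\in A).
\label{eq:mass}
\end{equation}
If $\mu+\zeta\in U$, then $\langle\zeta,u\rangle=\|\xi^\star-\mu\|+\langle\mu+\zeta-\xi^\star,u\rangle\ge\eps/2$.
Otherwise $g(\mu+\zeta)\le e^{-2N\Delta}$.
In both cases,
\[
g(\mu+\zeta)\langle\zeta,u\rangle\ \ge\ \frac\eps2\,e^{-N\Delta}\,\mathbf 1_A(\mu+\zeta)-e^{-2N\Delta}\,|\langle\zeta,u\rangle|.
\]
Take expectations, and use \eqref{eq:W}, \eqref{eq:derivative}, \eqref{eq:mass}, and $\E|\langle\zeta,u\rangle|\le\sigma\|\Sigma\|_{\mathrm{op}}^{1/2}$:
\[
\sigma^2e^{N\Delta}\,D_{\Sigma u}F_N(\mu)\ \ge\ \frac\eps2\,p^2e^{-M^2/\sigma^2}-\sigma\|\Sigma\|_{\mathrm{op}}^{1/2}\,e^{-N\Delta}.
\]
The right side does not depend on $\mu$, and it is positive for
\begin{equation}
N\ \ge\ N_0:=\frac1\Delta\left(\frac{M^2}{\sigma^2}+\log\frac{4\sigma\|\Sigma\|_{\mathrm{op}}^{1/2}}{\eps\,p^2}\right).
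\label{eq:N0}
\end{equation}
\end{proof}

\noindent\textbf{Theorem~\ref{thm:complexity}} (Iteration complexity)\textbf{.}
\emph{Under \eqref{eq:T}, the interval \eqref{eq:window} is nonempty, and every stepsize in it gives $\min_{0\le t<T}\E\|P\nabla F(\mu_t)\|_\Sigma^2\le\eps^2$.}

\begin{proof}
Comparing the endpoints shows that \eqref{eq:window} is nonempty exactly when \eqref{eq:T} holds.
Put
\[
V=\frac{G^2d}{B_\eps\sigma^2}=\max\Big\{\frac{G^2d}{B\sigma^2},\ \eps^2\Big\},
\qquad v(\mu)=P\nabla F(\mu),
\qquad a_t=\E\|v(\mu_t)\|_\Sigma^2.
\]
For $h\in P\cH$, \eqref{eq:W} and \eqref{eq:derivative} give $\E\langle\widehat g(\mu),h\rangle_\Sigma=D_hF(\mu)=\langle v(\mu),h\rangle_\Sigma$.
Hence $\E\,\widehat g(\mu)=v(\mu)$.
The estimator averages $B$ independent terms, each with second moment at most $G^2\sigma^{-4}\,\E\|P\zeta\|_\Sigma^2=G^2d/\sigma^2$.
Its variance is therefore at most $V$, that is, $\E\|\widehat g(\mu)\|_\Sigma^2\le\|v(\mu)\|_\Sigma^2+V$.

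Apply \eqref{eq:tangent} at $\mu_t$ with $h=\eta\,\widehat g(\mu_t)$, and average first over the new batch and then over $\mu_t$:
\[
\E F(\mu_{t+1})-\E F(\mu_t)\ \ge\ \eta a_t-\frac{G\eta^2}{2\sigma^2}(a_t+V).
\]
Suppose that $a_t>\eps^2$ for all $t<T$.
Since also $V\ge\eps^2$, we have $a_t+V\le2a_tV/\eps^2$.
The upper bound in \eqref{eq:window} says $\eta GV/(\sigma^2\eps^2)\le1/2$, and the lower bound says $\eta\eps^2/2\ge G/T$.
Thus
\[
\E F(\mu_{t+1})-\E F(\mu_t)\ \ge\ \eta a_t\Big(1-\frac{\eta GV}{\sigma^2\eps^2}\Big)\ \ge\ \frac{\eta a_t}{2}\ >\ \frac GT.
\]
Summing over $t<T$ gives $\E F(\mu_T)-F(\mu_0)>G$, which contradicts $0\le F\le G$.
So $a_t\le\eps^2$ for some $t<T$, and for that $t$ we also have $\E\|v(\mu_t)\|_\Sigma\le\sqrt{a_t}\le\eps$.
\end{proof}

\end{document}
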